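\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\vev}[1]{\langle #1\rangle}

\title{\bf Approximate $k$-Invariance without Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate $k$-invariance was proposed by Cotler, Hunter-Jones, Liu and Yoshida as a criterion for the onset of random matrix dynamics. We show that an integrable system can meet it. We construct an ensemble of commuting $9$-local Hamiltonians on $n$ qubits, with all-to-all interactions and a random layout, which is approximately $k$-invariant for every fixed $k$ at all times $t\ge C_k\sqrt{\log n}$. At these times its frame potentials approach the late-time GUE values, and it is a unitary $k$-design with diamond-norm error $O(n^{-1/2})$. Nevertheless its eigenstates are products of eight-qubit states, its form factor has no ramp, and it does not scramble while $t\ll\sqrt n$. For every odd $w\ge3$ there is a $3w$-local version whose frame potential distance to $k$-invariance is $\Theta(n^{2-w})$. On time average, and assuming bounded degeneracy, this is the smallest order compatible with $n$ conserved charges of weight $w$, and no $q$-local ensemble gets below order $n^{-q}$. The imitation does not extend to sequential experiments: at late times, two consecutive uses of the evolution expose it.
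\end{abstract}

\tableofcontents

\section{Introduction}

Chaos in a many-body system is usually recognized in one of two ways. At early times, out-of-time-order correlators (OTOCs) decay as local operators spread \cite{MSS}. At late times, the spectrum shows the correlations of a random matrix \cite{BGS}. One would like a single property of the dynamics that connects the two.

Cotler, Hunter-Jones, Liu and Yoshida \cite{CHLY} proposed such a property. Building on the link between OTOCs and frame potentials found in \cite{RY}, they studied evolution by Hamiltonians from the Gaussian Unitary Ensemble (GUE). They found that the $k$-th frame potential settles at late times to
\begin{equation}
\sum_{\ell=0}^k\frac{k!^2}{\ell!}=2,\ 10,\ 96,\ 1560,\ \ldots
\label{eq:plateau}
\end{equation}
rather than to the Haar value $k!$. Their calculations rest on the GUE having no preferred basis. They therefore called an ensemble of unitaries \emph{$k$-invariant} if a random change of basis leaves its $k$-th moments unchanged, and measured the failure of this property by a difference of frame potentials, which we denote by $\delta_k$. They expected chaotic systems to become approximately $k$-invariant, argued that $2$-invariance cannot set in before scrambling, and compared the property with Berry's conjecture on random eigenstates. Cotler and Hunter-Jones \cite{CHJ} extended the framework to systems with symmetry, tested it in spin and SYK models, and developed the connection with scrambling. Both papers mention the diamond norm as a stronger alternative to $\delta_k$.

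Here we ask how much chaos approximate $k$-invariance can certify. Several earlier results give reason for caution. An appendix of \cite{CHLY} notes that a small $2$-norm distance to a design need not control local OTOCs. Circuits of logarithmic depth form designs \cite{SHH}. Gu et al.\ \cite{Gu} imitate the GUE with non-chaotic Hamiltonians, which are nonlocal and have pseudorandom eigenvectors. The closest result to ours is due to Cui et al.\ \cite{Cui}. They construct commuting one-dimensional Hamiltonians of locality $O(\log(nk/\epsilon))$ which form $\epsilon$-approximate $k$-designs at $t=\pi$, even against sequential experiments. They also prove that $q$-local Hamiltonians have $2$-design error $\Omega(12^{-q}n^{-q})$. In all of these constructions the depth or the locality grows with $n$. This leaves room for approximate $k$-invariance to single out chaos among Hamiltonians of constant locality, the setting for which it was designed.

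We show that it does not. Our example is a classical spin glass whose spins are the stabilizers of small graph states. We disguise it by permuting the qubits at random and rotating each of them at random. The stabilizers have a fixed odd weight $w\ge3$, so the Hamiltonian is $3w$-local, with all-to-all interactions. For each fixed $k$ and all $t\ge C_k\sqrt{\log n}$, we prove that $\delta_k=\Theta(n^{2-w})$ and that the frame potential converges to Eq.~\eqref{eq:plateau}. Passing to the diamond norm does not help, since the ensemble is a unitary $k$-design with error $O(n^{1-w/2})$ in that norm. In particular, the lower bound of \cite{Cui} is optimal up to a constant factor in the exponent.

The model has $n$ conserved charges of weight $w$, and its eigenstates factorize over clusters of constant size. The OTOC of two distinct qubits stays at $1-o(1)$ while $t\ll\sqrt n$, so approximate $2$-invariance arrives long before scrambling. Moreover, averaged over the ensemble, any fixed number of copies of an eigenstate is close in trace norm to the same number of copies of a Haar random state.

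One might hope to exclude the example by demanding a smaller $\delta_k$. However, energy conservation keeps the time average of $\delta_k$ at order $n^{-q}$ or above in every $q$-local ensemble with bounded degeneracy. For large $n$, every such ensemble is therefore further from $k$-invariance, on time average, than an integrable one of locality at most $3q+12$. The same argument shows that our rate $n^{2-w}$ is the best that the conserved charges allow.

Section~\ref{sec:model} defines the model and states the main theorems. Section~\ref{sec:ff} carries out the average over couplings, and Section~\ref{sec:fp} the average over the disguise. In Section~\ref{sec:otoc} we compute correlation functions, one of which does detect the integrability. Section~\ref{sec:floor} contains the lower bounds and Section~\ref{sec:disc} a discussion. The appendices give the saddle point analysis behind Section~\ref{sec:fp} and apply it to eigenstates.

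\section{Invariance and integrable Hamiltonians}
\label{sec:model}

\subsection{Overview of $k$-invariance}

We work with $n$ qubits and write $L=2^n$. The $k$-fold channel and the frame potential of an ensemble $\CE$ of unitaries are
\begin{equation}
\Phi^{(k)}_\CE(\rho)=\E\,U^{\otimes k}\rho\,U^{\dagger\otimes k},\qquad
\CF^{(k)}_\CE=\E\,|\Tr(U^\dagger U')|^{2k}=\|\Phi^{(k)}_\CE\|_2^2 .
\end{equation}
Here $U,U'$ are independent samples and $\|\cdot\|_2$ is the Hilbert--Schmidt norm of a superoperator. The Haar-invariant extension $\widetilde\CE$ consists of $QUQ^\dagger$ with $Q$ Haar random. Its channel is the orthogonal projection of $\Phi^{(k)}_\CE$ onto the superoperators that commute with conjugation by every $Q^{\otimes k}$. The distance to $k$-invariance of \cite{CHLY} is
\begin{equation}
\delta_k=\CF^{(k)}_\CE-\CF^{(k)}_{\widetilde\CE}=\big\|\Phi^{(k)}_\CE-\Phi^{(k)}_{\widetilde\CE}\big\|_2^2 .
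\end{equation}
Restricting to operators that act on one copy shows that $\delta_k\ge\delta_1$. For an ensemble of Hamiltonians we put $\CE_t=\{e^{-iHt}\}$, and the form factors are $\CR_{2k}(t)=\E|\Tr\,e^{-iHt}|^{2k}$. An operator has \emph{weight at most $q$}, or is \emph{$q$-local}, if it is a combination of Pauli strings acting on at most $q$ qubits each.

The diamond norm $\|\cdot\|_\diamond$ of a difference of $k$-fold channels measures distinguishability by $k$ parallel uses of $U$, with arbitrary entangled inputs. It is multiplicative under tensor products, and for a Hermiticity-preserving map it is attained on a pure state of the system and a reference \cite{Watrous}. We write $\sigma\in S_k$ both for a permutation of the $k$ copies and for the operator that implements it.

\subsection{A disguised spin glass}

Fix an odd integer $w\ge3$. Let $\Gamma$ be a graph on $m$ vertices with the following properties:
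\begin{itemize}
\item it is $(w-1)$-regular and has no cycle of length $3$ or $4$;
\item its vertices split into halves $\CA,\CA'$ such that the edges between the halves form a perfect matching $i\leftrightarrow i'$.
\end{itemize}
Such a graph always exists. Take a $(w-2)$-regular graph $\Gamma_0$ with no cycle of length $3$ or $4$ \cite{Sachs}, on $r$ vertices say. Let $\CA$ and $\CA'$ be two $r\times r$ arrays, put a copy of $\Gamma_0$ on each row of $\CA$ and on each column of $\CA'$, and match equal positions. For $w=3$, taking $\Gamma_0$ to be a single edge gives the cycle on eight vertices.

Place $n=mN$ qubits on $N$ disjoint copies of $\Gamma$, which we call \emph{clusters}, and define the commuting stabilizers
\begin{equation}
\tau_i=X_i\prod_{j\sim i}Z_j .
\end{equation}
Our Hamiltonian is $H=gH_0g^\dagger$, where
\begin{equation}
H_0=\sum_iJ_i\,\tau_i+\frac1{\sqrt n}\sum_{i,j}J_{ij}\,\tau_i\tau_j+\frac1n\sum_{i,j,l}J_{ijl}\,\tau_i\tau_j\tau_l .
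\label{eq:H}
\end{equation}
All indices run from $1$ to $n$, and the couplings are independent standard Gaussians. This is the usual normalization of a mixed spin glass, with local fields of order one. The \emph{disguise} $g$ is a uniformly random permutation of the qubits followed by an independent Haar random unitary on each qubit. It is independent of the couplings. Equation~\eqref{eq:H} is a mean-field version of the $\ell$-bit models of many-body localization \cite{HNO}.

The eigenstates $\ket x$ of $H_0$ are labeled by the values $x\in\{\pm1\}^n$ of the $\tau_i$, and $\pi_x$ denotes the projector onto $\ket x$. Throughout, $k$ and $\Gamma$ are fixed and $n$ is a sufficiently large multiple of $m$. Constants may depend on $k$ and $\Gamma$, but not on $n$ or $t$.

\begin{theorem}\label{thm:main}
For each $k\ge1$ there is a constant $C$ such that, for all $t\ge C\sqrt{\log n}$:
\begin{enumerate}
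\item[(a)] $C^{-1}n^{2-w}\le\delta_k(t)\le Cn^{2-w}$;
\item[(b)] $\big|\CF^{(k)}_{\CE_t}-\sum_{\ell=0}^k k!^2/\ell!\big|\le Cn^{1-w/2}$;
\item[(c)] $\|\Phi^{(k)}_{\CE_t}-\Phi^{(k)}_{\rm Haar}\|_\diamond$ and $\|\Phi^{(k)}_{\CE_t}-\Phi^{(k)}_{\widetilde\CE_t}\|_\diamond$ are at most $Cn^{1-w/2}$.
\end{enumerate}
\end{theorem}

The ensemble does not depend on $k$. Parts (b) and (c) are compatible because the excess over $k!$ comes from terms whose $2$-norm is of order one and whose diamond norm is $O(1/L)$.

\begin{theorem}\label{thm:states}
For each $k\ge1$ and each label $x$,
\begin{equation}
\Big\|\E\,(g\pi_xg^\dagger)^{\otimes k}-\E_{\psi\sim{\rm Haar}}|\psi\rangle\langle\psi|^{\otimes k}\Big\|_1=O(n^{1-w/2}).
\end{equation}
\end{theorem}

For $w=3$ these states are prepared by two layers of two-qubit gates. This contrasts with the depth lower bound $\Omega(\log\log(n/\epsilon))$ for state designs in \cite{CSBH}, whose test groups the qubits by light cone. Theorem~\ref{thm:states} shows that no such bound holds when the layout of the gates is itself random.

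We will often use the following property of the clusters.

\begin{lemma}\label{lem:dist}
A nonempty product of distinct $\tau_i$ acts nontrivially on at least $w$ qubits.
\end{lemma}

\begin{proof}
The product acts nontrivially on every $i$ for which $\tau_i$ is a factor. Fix such an $i$. For each neighbor $j$ of $i$, either the product acts nontrivially on $j$, or the operator $Z_j$ in $\tau_i$ is cancelled by a factor $\tau_l$ with $l\sim j$ and $l\ne i$. Select $j$ in the first case and $l$ in the second. As there are no cycles of length $3$ or $4$, the $w-1$ selected qubits are distinct. They also differ from $i$.
\end{proof}

Up to a phase, the only Pauli strings commuting with all the $\tau_i$ are their products. Hence each $\ket x$ is maximally mixed on any $w-1$ qubits.

\section{Form factors and resonances}
\label{sec:ff}

In this section we average over the couplings. It is known that few-body random phases can imitate fully random ones, with an interaction order that grows with $k$ \cite{NKM}. The disguise will allow us to use third order for every $k$.

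An eigenstate of $k$ copies is labeled by an array $\bx\in\{\pm1\}^{k\times n}$, with rows $x_a$ and columns $x(i)$. For a matrix $B$ indexed by arrays, put $\CM[B](\rho)=\sum_{\bx,\by}B_{\bx\by}\,\pi_\bx\rho\,\pi_\by$. The average of $k$-fold evolution by $H_0$ is $\CM[G]$, where
\begin{equation}
G_{\bx\by}=e^{-t^2V(\bx,\by)/2},\qquad V=\Sigma_1+\frac{\Sigma_2}n+\frac{\Sigma_3}{n^2},
\label{eq:G}
\end{equation}
\begin{equation}
\Sigma_p=\sum_{i_1,\dots,i_p}\Big(\sum_{a=1}^k x_a(i_1)\cdots x_a(i_p)-\sum_{a=1}^k y_a(i_1)\cdots y_a(i_p)\Big)^2 .
\end{equation}
We compare $G$ with the matrix $G^0_{\bx\by}=\#\{\sigma\in S_k:\by=\sigma\bx\}$, which keeps only permutations of the rows.

\subsection{Resolved arrays}

Given $\eta>0$, call $\bx$ \emph{resolved} if for each row $a$ there are $v,v'\in\{\pm1\}^k$, each occurring at least $\eta n$ times as a column of $\bx$, such that $a$ is the only index with $(v_a,v'_a)=(+1,-1)$. Two indices of a coupling $J_{ijl}$ can then single out the row, and the third can read it. The next lemma says that no input state, however entangled, avoids resolved arrays.

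\begin{lemma}\label{lem:res}
There are $\eta,c>0$ with the following property. For every state $\rho$ of $k$ copies, measuring $g^{\dagger\otimes k}\rho\,g^{\otimes k}$ in the basis $\ket\bx$ gives a resolved array except with probability $O(e^{-cn})$, on average over $g$. In particular, the fraction of unresolved arrays is $O(e^{-cn})$.
\end{lemma}

\begin{proof}
Regard the $k$ copies of a qubit as one site of dimension $d=2^k$. The averaged state $\bar\rho$ is invariant under permutations of the sites. By the postselection inequality \cite{CKR}, any such state satisfies $\bar\rho\le(n+1)^{d^2}\int\omega^{\otimes n}d\omega$ for a probability measure on states $\omega$ of one site. Averaging both sides over single-qubit rotations, we may assume that each $\omega$ commutes with $u^{\otimes k}$ for all $u\in U(2)$. It therefore suffices to treat $\omega^{\otimes n}$, uniformly in such $\omega$.

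Measuring the $k$ qubits of $\omega$ along a common axis gives outcome $v$ with a probability $\mu(v)=\|\sqrt\omega\,\ket v\|^2$ that does not depend on the axis. In particular $\mu(v)=\mu(-v)$. Given $a$, we can thus choose $v$ with $v_a=+1$ and $\mu(v)\ge2^{-k}$. Let $v^0$ be $v$ with entry $a$ flipped. For each $b$ with $v_b=-1$, let $v^b$ be $v^0$ with entry $b$ flipped. The total raising operator $S^+$ has norm at most $k$, commutes with $\sqrt\omega$, and satisfies $S^+\ket{v^0}=\ket v+\sum_b\ket{v^b}$. Hence
\[
\sqrt{\mu(v)}\le k\sqrt{\mu(v^0)}+\sum_b\sqrt{\mu(v^b)} .
\]
So some $v'\in\{v^0,v^b\}$ has $\mu(v')\ge\kappa:=2^{-k}(2k)^{-2}$. For each of these choices, $a$ is the only index with $(v_a,v'_a)=(+1,-1)$.

In the state $\omega^{\otimes n}$, the column $x(i)$ is distributed as the entrywise product of $w$ independent samples from $\mu$. Since $w$ is odd, it takes each of the values $v,v'$ with probability at least $\kappa^w$. Choosing one $i$ in each cluster gives $N$ independent trials, and Hoeffding's inequality proves the claim with $\eta=\kappa^w/2m$. For the last statement, take $\rho$ maximally mixed.
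\end{proof}

\subsection{The approach to the plateau}

We fix $\eta$ as in Lemma~\ref{lem:res}.

\begin{lemma}\label{lem:rows}
Let $t\ge C\sqrt{\log n}$ with $C$ large enough. If $\bx$ is resolved, then $\sum_\by|G_{\bx\by}-G^0_{\bx\by}|\le n^{-w}$. Uniformly over all $\bx$, we have $\sum_\by G_{\bx\by}\le e^{o(n)}$.
\end{lemma}

\begin{proof}
Call $(i,j,l)$ a \emph{witness} if the multiset of the $k$ triples $(x_a(i),x_a(j),x_a(l))$ differs from the corresponding multiset for $\by$. A multiset of $k$ points of $\{\pm1\}^3$ is determined by its seven nontrivial Fourier coefficients, so at a witness one of these differs by at least $2$. Summing the squared differences over all $(i,j,l)$ gives $3n^2\Sigma_1+3n\Sigma_2+\Sigma_3\le3n^2V$. Thus there are at most $n^2V$ witnesses.

Let $\bx$ be resolved and fix a row $a$. There are at least $\eta^2n^2$ pairs $(i,j)$ with $x(i)=v$ and $x(j)=v'$. For such a pair, every $l$ gives a witness unless $\by$ has exactly one row $b$ with $(y_b(i),y_b(j))=(+1,-1)$. If it has exactly one, every $l$ with $y_b(l)\ne x_a(l)$ gives a witness. In terms of the Hamming distance, it follows that
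\[
V\ge\eta^2d,\qquad d=\max_a\min_b{\rm dist}(x_a,y_b).
\]
The rows of $\bx$ are at mutual distance at least $\eta n$. If $d<\eta n/2$, different rows of $\bx$ therefore have different nearest rows in $\by$, and at most $k!(n+1)^{kd}$ arrays $\by$ have that value of $d$. The value $d=0$ occurs exactly for the row permutations of $\bx$, where $G=G^0=1$. Elsewhere $G^0=0$, so
\[
\sum_\by|G_{\bx\by}-G^0_{\bx\by}|\le k!\sum_{d\ge1}(n+1)^{kd}e^{-t^2\eta^2d/2}+2^{kn}e^{-t^2\eta^3n/4}\le n^{-w}.
\]

For general $\bx$, sort the indices $i$ into at most $2^k$ classes according to $x(i)$. In each class $\gamma$, choose a most frequent value of $y(i)$, and call the $d_\gamma$ indices with another value exceptional. Put $d=\sum_\gamma d_\gamma$. Each exceptional $i$ has at least $d_\gamma$ indices $j$ in its class with $y(j)\ne y(i)$, and each such pair contributes at least $4$ to $\Sigma_2$. So $V\ge\sum_\gamma d_\gamma^2/n\ge d^2/(2^kn)$. Take $\epsilon=(\log n)^{-1/4}$. The number of $\by$ with $d\le\epsilon n$ is at most $2^{k2^k}\sum_{d\le\epsilon n}\binom nd2^{kd}=e^{o(n)}$. The remaining $\by$ contribute at most $2^{kn}\exp(-t^2\epsilon^2n/2^{k+1})\le1$.
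\end{proof}

Together, the two lemmas give
\begin{equation}
L^{-k}\sum_{\bx,\by}|G_{\bx\by}-G^0_{\bx\by}|\le n^{-w}+e^{-cn+o(n)}=O(n^{-w}).
\label{eq:l1}
\end{equation}
Since $\CR_{2k}=\sum_{\bx,\by}G_{\bx\by}$, the form factors are already on their plateaus:
\begin{equation}
\CR_{2k}(t)=k!\,L^k\big(1+O(n^{-w})\big)\qquad\text{for }t\ge C\sqrt{\log n}.
\label{eq:R}
\end{equation}

\section{Frame potentials and hidden clusters}
\label{sec:fp}

We now average over the disguise. For a superoperator $\Xi$ on $k$ copies, define
\[
\CT[\Xi](\rho)=\E_g\;g^{\otimes k}\,\Xi\big(g^{\dagger\otimes k}\rho\,g^{\otimes k}\big)\,g^{\dagger\otimes k}.
\]
This is an orthogonal projection, and it does not increase the diamond norm. The channel of our ensemble is $\Phi^{(k)}_{\CE_t}=\CT\CM[G]$.

\subsection{Randomly permuted stabilizers}

Label the Hermitian Pauli operators on $k$ copies of one qubit by \emph{letters} $(\xi,\zeta)\in\Omega=\Ft^k\times\Ft^k$, with $P_{(\xi,\zeta)}\propto X^\xi Z^\zeta$. A word $s\in\Omega^n$ labels a Pauli string $P_s$ on $k$ copies of the system. Up to sign, the $k$-tuples of products of the $\tau_i$ are labeled by
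\begin{equation}
\CS_k=\Big\{(\xi_i,\zeta_i)_{i\le n}\ :\ \zeta_i=\sum_{j\sim i}\xi_j\Big\}.
\end{equation}
Single-qubit Clifford gates act on letters through the group $S_3$ generated by $(\xi,\zeta)\mapsto(\zeta,\xi)$ and $(\xi,\zeta)\mapsto(\xi,\xi+\zeta)$. Let $F_k$ be the indicator function of $\CS_k$, averaged over $S_3$ at every site and over permutations of the sites.

For a subspace $W\subseteq\Ft^k$ and an alternating bilinear form $\beta$ on $W$, define the unit vector
\begin{equation}
f_{W,\beta}(\xi,\zeta)=\frac{(-1)^{\beta(\xi,\zeta)}}{|W|}\,\mathbf 1[\xi,\zeta\in W].
\end{equation}
The central estimate is that, to leading order, $F_k$ does not depend on the graph $\Gamma$.

\begin{lemma}\label{lem:code}
$\big\|F_k-\sum_{W,\beta}f_{W,\beta}^{\otimes n}\big\|_2=O(n^{1-w/2})$. In particular $\|F_k\|_2=O(1)$.
\end{lemma}

The proof is in Appendix~\ref{app:saddle}. Randomly permuted direct sums of a small code go back to Gallager \cite{Gallager}, and similar pairs $(W,\beta)$ label the commutant of the Clifford group \cite{GNW,Bittel}. We next remove the unwanted pairs with non-Clifford single-qubit rotations, an idea used for Clifford circuits in \cite{Haferkamp}.

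\subsection{Dephasing in the hidden basis}

Let $\Delta(\rho)=\sum_x\pi_x\rho\,\pi_x$ be dephasing in the eigenbasis of $H_0$, and put $\Theta=\CT[\Delta^{\otimes k}]$. Let $\CD(\rho)=\Tr(\rho)I/L$ be the depolarizing channel, and put $\CD_+=\CD+{\rm id}/L$.

\begin{lemma}\label{lem:theta}
Both $\|\Theta-\CD_+^{\otimes k}\|_2$ and $\|\Theta-\CD^{\otimes k}\|_\diamond$ are $O(n^{1-w/2})$.
\end{lemma}

\begin{proof}
The maps $\rho\mapsto L^{-k}P_s\rho P_{s'}$ form an orthonormal basis of superoperators. For a function $F$ on $\Omega^n$, put $\CK[F](\rho)=L^{-k}\sum_sF(s)P_s\rho P_s$. Since $|\Omega^n|=L^{2k}$,
\begin{equation}
\|\CK[F]\|_2=\|F\|_2,\qquad\|\CK[F]\|_\diamond\le L^{-k}\|F\|_1\le\|F\|_2 .
\label{eq:K}
\end{equation}
Dephasing is conjugation by a random product of the $\tau_i$, so $\Theta=\CT\CK[F_k]$. Lemma~\ref{lem:code} gives
\[
\Theta=\sum_{W,\beta}\Lambda_{W,\beta}^{\otimes n}+O(n^{1-w/2})
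\]
in both norms, where $\Lambda_{W,\beta}$ is the one-site map $\CK[f_{W,\beta}]$ averaged over $U(2)$. Terms with $\|\Lambda_{W,\beta}\|<1$ are exponentially small. We identify the others in each norm.

\medskip\noindent{\bf The $2$-norm.} Write $f=f_{W,\beta}$. Averaging is an orthogonal projection, so $\|\Lambda_{W,\beta}\|_2<1$ unless $\CK[f]$ is already invariant. Invariance means that the diagonal matrix with entries $f$ commutes with $(1\oplus R)^{\otimes k}$ for all $R\in SO(3)$. Taking $R$ with no zero entry, we see that $f(\xi,\zeta)$ then depends only on the union $\xi\vee\zeta$ of the supports. If $\xi\in W$ has a $1$ in position $a$, comparing $(\xi,0)$ with $(\xi,e_a)$ shows that the unit vector $e_a$ lies in $W$. Thus $W=\Ft^I$ for a set $I$ of copies. Comparing $(\xi,\zeta)$ with $(\xi\vee\zeta,0)$ gives $\beta=0$. For these pairs, $\CK[f^{\otimes n}]$ acts as $\CD$ on the copies in $I$ and as ${\rm id}/L$ on the others. The sum over $I$ is $\CD_+^{\otimes k}$.

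\medskip\noindent{\bf The diamond norm.} Equation~\eqref{eq:K} on one site gives $\|\Lambda_{W,\beta}\|_\diamond\le|W|/2^k$, so only $W=\Ft^k$ matters. The term $\beta=0$ is $\CD^{\otimes k}$. Otherwise $\beta(e_a,e_b)=1$ for some $a\ne b$. Suppose that the norm equals one. Then there are a unit vector $\phi$, on the site and a reference, and a Hermitian contraction $M$ with
\[
\E_{s,u}\,(-1)^{\beta(s)}\langle P_s^u\phi,\,MP_s^u\phi\rangle=1,\qquad P^u_s=u^{\otimes k}P_su^{\dagger\otimes k}.
\]
Here $s\in\Omega$ is uniform and $u\in U(2)$ is Haar random. Each term is at most one and is continuous in $u$. Hence $MP_s^u\phi=(-1)^{\beta(s)}P_s^u\phi$ for all $s$ and $u$.

Write $P_{\vec r}=r_1X+r_2Y+r_3Z$ for a unit vector $\vec r$. The $+1$ eigenspace of $M$ contains $(P_{\vec r})_a\phi$ and $(P_{\vec r})_a(P_{\vec r})_b\phi$ for all $\vec r$. The $-1$ eigenspace contains $(P_{\vec r})_a(P_{\vec r'})_b\phi$ whenever $\vec r\perp\vec r'$. By polarization, $(X_aY_b+Y_aX_b)\phi$ lies in both eigenspaces, so it vanishes. Multiplying by $X_aY_b$ gives $Z_aZ_b\phi=-\phi$. But then the unit vector $X_aZ_b\phi=-X_aZ_a\phi=iY_a\phi$ lies in both eigenspaces, a contradiction.
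\end{proof}

\subsection{Moments of the time evolution}

We can now prove Theorem~\ref{thm:main}, apart from the lower bound in (a), which is proved in Section~\ref{sec:floor}. Define
\[
\Psi[\Xi](\rho)=\sum_{\sigma\in S_k}\Xi(\rho\,\sigma)\,\sigma^{-1}.
\]
This operation commutes with $\CT$ and multiplies either norm by at most $k!$. Also $\CM[G^0]=\Psi[\Delta^{\otimes k}]$. Therefore
\begin{equation}
\Phi^{(k)}_{\CE_t}=\Psi[\Theta]+\CT\CM[G-G^0].
\label{eq:split}
\end{equation}

\noindent{\bf Frame potentials.} In the orthonormal Pauli basis, the map $\rho\mapsto\pi_\bx\rho\,\pi_\by$ has coefficients $\pm L^{-k}$ on $\CS_{2k}$ and zero elsewhere. Permutations of qubits and single-qubit Clifford gates permute this basis up to sign. After averaging over them, the coefficients are bounded in absolute value by $L^{-k}F_{2k}$. By Lemma~\ref{lem:code} with $2k$ copies, the image of this map under $\CT$ has $2$-norm $O(L^{-k})$. Equation~\eqref{eq:l1} then bounds the last term of Eq.~\eqref{eq:split} by $O(n^{-w})$, and Lemma~\ref{lem:theta} gives
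\begin{equation}
\big\|\Phi^{(k)}_{\CE_t}-\Psi[\CD_+^{\otimes k}]\big\|_2=O(n^{1-w/2}).
\label{eq:2norm}
\end{equation}
The map $\Psi[\CD_+^{\otimes k}]$ commutes with every change of basis, and $\Phi^{(k)}_{\widetilde\CE_t}$ is the closest such map to $\Phi^{(k)}_{\CE_t}$. This proves the upper bound in (a).

For (b), write $\CD_+(\rho)=L^{-1}\sum_Pq_PP\rho P$ with $q_P=1/L+\delta_{P,I}$. The sum $\sum_Pq_P^{2j}$ is $2+O(1/L)$ for $j=1$ and $1+O(1/L)$ for $j\ge2$. By orthonormality,
\[
\big\|\Psi[\CD_+^{\otimes k}]\big\|_2^2=k!\sum_{\sigma}\ \prod_{\text{cycles }\gamma\text{ of }\sigma}\ \sum_Pq_P^{2|\gamma|}
=k!\sum_\sigma2^{{\rm fix}(\sigma)}+O(1/L).
\]
Counting permutations together with a subset of their fixed points gives $\sum_\sigma2^{{\rm fix}(\sigma)}=\sum_\ell\binom k\ell(k-\ell)!=\sum_\ell k!/\ell!$. With Eq.~\eqref{eq:2norm}, this proves (b).

\medskip\noindent{\bf Diamond norm.} Let $\rho$ be a state of $k$ copies and a reference, let $\rho_g=g^{\dagger\otimes k}\rho\,g^{\otimes k}$, and let $\Pi$ project onto resolved arrays. By the gentle measurement inequality and Lemma~\ref{lem:res},
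\[
\E_g\|\rho_g-\Pi\rho_g\Pi\|_1\le2\big(\E_g\Tr[(1-\Pi)\rho_g]\big)^{1/2}=O(e^{-cn/2}).
\]
As $\|\CM[G-G^0]\|_\diamond\le1+k!$, we may replace $G-G^0$ by its restriction $B$ to resolved rows and columns, at exponentially small cost. The matrix $B$ is symmetric, so Lemma~\ref{lem:rows} bounds its operator norm by $n^{-w}$. Moreover $\|\CM[B]\|_\diamond\le\|B\|$. Indeed, $\CM[B](\rho)$ is a partial trace of $K_1\rho K_2^\dagger$, where $K_1\ket\bx=\ket\bx\otimes\sum_\by B_{\bx\by}\ket\by$ has norm at most $\|B\|$ and $K_2\ket\by=\ket\by\otimes\ket\by$ is an isometry. Equation~\eqref{eq:split} and Lemma~\ref{lem:theta} now give
\[
\big\|\Phi^{(k)}_{\CE_t}-\Psi[\CD^{\otimes k}]\big\|_\diamond=O(n^{1-w/2}),\qquad\Psi[\CD^{\otimes k}](\rho)=L^{-k}\sum_\sigma\Tr(\rho\,\sigma)\,\sigma^{-1}.
\]
The Haar channel is $\sum_{\sigma,\sigma'}{\rm Wg}(\sigma^{-1}\sigma')\Tr(\rho\,\sigma)\,\sigma'^{-1}$, where $L^k{\rm Wg}(\sigma)=\delta_{\sigma,e}+O(1/L)$ \cite{CS}. Each map $\rho\mapsto L^{-k}\Tr(\rho\,\sigma)\,\sigma'^{-1}$ has diamond norm one, so the Haar channel is within $O(1/L)$ of $\Psi[\CD^{\otimes k}]$. This proves the first bound in (c). Averaging over a global change of basis fixes the Haar channel and does not increase the distance to it, so the second bound follows by the triangle inequality. \qed

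\section{Correlation functions and scrambling}
\label{sec:otoc}

We turn to the conventional diagnostics of chaos. Every Hamiltonian in the ensemble conserves the $n$ operators $g\tau_ig^\dagger$, which have weight $w$. The spectrum is almost surely nondegenerate, since $V(x,y)\ge4$ for $x\neq y$, and each eigenstate is a product over clusters. By Eq.~\eqref{eq:G}, $\CR_2(t)=\sum_{x,y}e^{-t^2V(x,y)/2}$ decreases monotonically to $L$, so there is no dip and no ramp.

For correlators we write $\vev O=\E\,\Tr(O)/L$ and $A(t)=e^{iHt}Ae^{-iHt}$.

\begin{theorem}\label{thm:otoc}
Let $A$ and $B$ be non-identity Pauli operators on two distinct single qubits.
\begin{enumerate}
\item[(a)] For all $t$, $\ \vev{A(0)B(t)A(0)B(t)}\ge1-C(1+t^2)/n$.
\item[(b)] As $t\to\infty$ at fixed $n$,
\[
\vev{A(0)A(t)A(0)A(t)}\to0,\qquad\vev{A(0)A(t)A(2t)A(t)}\to\tfrac35 .
\]
In the Haar-invariant extension, both limits are $O(1/L)$.
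\end{enumerate}
\end{theorem}

\begin{proof}
Conjugating by $g$ replaces $H$ by $H_0$. It replaces $A$ and $B$ by operators $P_{\vec r}$, with uniformly random axes, on a random pair of distinct qubits.

(a) In the normalized Hilbert--Schmidt norm, the correlator equals $1-\frac12\E\|[A,B(t)]\|^2$. The two qubits share a cluster with probability $O(1/n)$. Otherwise, let $H_1$ be the sum of the terms of Eq.~\eqref{eq:H} with an index in each of the two clusters. Every other term commutes with $A$ or with $B$, and all terms commute with each other. Hence
\[
\|[A,B(t)]\|=\|[A,e^{iH_1t}Be^{-iH_1t}-B]\|\le4|t|\,\|H_1\|.
\]
The operator $H_1$ has $O(1)$ terms of variance $1/n$ and $O(n)$ terms of variance $1/n^2$. So $\E\|H_1\|^2=O(1/n)$.

(b) In the eigenbasis, both correlators are averages of $L^{-1}\sum A_{x_4x_1}A_{x_1x_2}A_{x_2x_3}A_{x_3x_4}e^{i\omega t}$. The frequency is $\omega=E_{x_1}+E_{x_3}-E_{x_2}-E_{x_4}$ for the first and $\omega=E_{x_1}+E_{x_2}-E_{x_3}-E_{x_4}$ for the second. Only terms with $V=0$ survive the limit. For pairs $(x,x')$ and $(y,y')$, the conditions $\Sigma_1=\Sigma_2=0$ imply $x+x'=y+y'$ and $(x-x')^{\otimes2}=(y-y')^{\otimes2}$. So $V=0$ exactly when the pairs agree up to order.

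Lemma~\ref{lem:dist} gives $A_{xx}=0$. This removes all surviving terms of the first correlator, and leaves $L^{-1}\sum_{x,y}|A_{xy}|^4$ for the second. By the same lemma, the operators $X,Y,Z$ on one qubit send $\ket x$ to three different eigenstates. The sum therefore equals $r_1^4+r_2^4+r_3^4$, whose average over the sphere is $3/5$. With Haar random eigenvectors, $\E|A_{xy}|^4=O(L^{-2})$ for all $x,y$. There are at most $2L^2$ surviving terms, so H\"older's inequality bounds both limits by $O(1/L)$.
\end{proof}

For the $9$-local model, the time scales are as follows.
\begin{center}
\begin{tabular}{l|l|l}
quantity & range of times & value\\ \hline
distance $\delta_k$ to $k$-invariance & $t\ge C\sqrt{\log n}$ & $\Theta(1/n)$\\
diamond distance to Haar & $t\ge C\sqrt{\log n}$ & $O(n^{-1/2})$\\
frame potentials & $t\ge C\sqrt{\log n}$ & Eq.~\eqref{eq:plateau} $+\,O(n^{-1/2})$\\
OTOC of two distinct qubits & $t\ll\sqrt n$ & $1-o(1)$\\
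$\vev{A(0)A(t)A(2t)A(t)}$ & $t\to\infty$ & $3/5$
\end{tabular}
\end{center}

\subsubsection*{Comments on time ordering}

In the GUE, the two orderings in Theorem~\ref{thm:otoc}(b) agree to leading order \cite{CHLY}. Both are second moments of $U=e^{-iHt}$, so exact $2$-invariance would force them to take their Haar-invariant values. In our model they differ by a constant at arbitrarily late times, although $\delta_2$ can be made smaller than any prescribed power of $1/n$.

The second correlator is the normalized overlap of $UAUA$ with $AUAU$. It can be measured with two consecutive uses of $U$, by letting a control qubit decide whether the outer $A$ acts first or last. So at sufficiently late times, a sequential experiment distinguishes $\CE_t$ from $\widetilde\CE_t$ with constant bias. By Theorem~\ref{thm:main}(c), no fixed number of parallel uses does.

\section{Conserved charges and limits on invariance}
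\label{sec:floor}

It was anticipated in \cite{CHLY} that the overlap of local operators with $H$ obstructs exact invariance. Mazur's argument for autocorrelation functions \cite{Mazur} turns this observation into a bound on $\delta_k$.

\begin{theorem}\label{thm:floor}
Let $\CV$ be a fixed $M$-dimensional space of traceless operators. Suppose that almost every Hamiltonian in an ensemble commutes with $\nu$ linearly independent elements of $\CV$ and has no eigenvalue of multiplicity greater than $D$, where $MD\le\nu L$. Then for every $k\geq 1$,
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^T\delta_k(t)\,dt\ \ge\ \frac{(\nu-MD/L)^2}{M}.
\end{equation}
\end{theorem}

\begin{proof}
By Schur's lemma, $\Phi^{(1)}_{\widetilde\CE_t}$ acts on traceless operators as the scalar $(\CR_2-1)/(L^2-1)$. Let $\Pi_\CV$ be the orthogonal projection onto $\CV$. The Cauchy--Schwarz inequality and $\delta_k\ge\delta_1$ give
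\begin{equation}
\sqrt{M\delta_k(t)}\ \ge\ {\rm Re}\,\Tr\big(\Pi_\CV\Phi^{(1)}_{\CE_t}\big)-M\,\frac{\CR_2(t)-1}{L^2-1}.
\label{eq:mazur}
\end{equation}
For each $H$, the time average of conjugation by $e^{-iHt}$ is the orthogonal projection onto the commutant of $H$. Its trace against $\Pi_\CV$ is at least $\nu$. The time average of $\CR_2$ is at most $DL$, so the subtracted term averages to at most $MD/L$. Jensen's inequality finishes the proof.
\end{proof}

Suppose that $D$ is bounded as $n\to\infty$. Three cases are of interest.
\begin{itemize}
\item A $q$-local Hamiltonian conserves its own traceless part. Here $\nu=1$ and $M=O(n^q)$, so the bound is $\Omega(n^{-q})$. Our model with the odd value $w\in\{q+3,q+4\}$ has $\delta_k=O(n^{-q-1})$ and locality at most $3q+12$.
\item With $n$ linearly independent traceless charges of weight at most $w$, the bound is $\Omega(n^{2-w})$. Our model attains this order. The bound does not tend to zero for $w\le2$, so weight three is the least possible.
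\item If these $n$ charges are sums of terms of bounded diameter on a fixed lattice, then $M=O(n)$ and the bound is $\Omega(n)$. Our example therefore cannot have geometrically local charges on a fixed lattice.
\end{itemize}

It remains to prove the lower bound in Theorem~\ref{thm:main}(a), which involves no time average. Let $\CV$ be the traceless operators of weight at most $w$. The disguise preserves $\CV$, so the trace in Eq.~\eqref{eq:mazur} equals $\Tr(\Pi_\CV\CM[G])$ with $k=1$. The superoperator $\CM[G]$ is diagonal in the basis $|x\rangle\langle y|$ with positive entries, and it fixes the $n$ orthogonal operators $\tau_i\in\CV$. So the trace is at least $n$. By Eq.~\eqref{eq:R}, the subtracted term is $O(M/L)$. Hence $\delta_k(t)\ge(n-o(1))^2/M=\Omega(n^{2-w})$. \qed

\section{Discussion}
\label{sec:disc}

For Hamiltonians of constant locality and bounded degeneracy, the time-averaged distance to $k$-invariance is at best an inverse polynomial. We have shown that integrable Hamiltonians of constant locality can reach any prescribed inverse polynomial, in the $2$-norm and in the diamond norm, and that they do so before they scramble. At this accuracy and for fixed $k$, approximate $k$-invariance cannot be a sufficient condition for chaos. Whether particular chaotic models become $k$-invariant is a separate question, on which our results give only the lower bound of Section~\ref{sec:floor}.

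The example works because a fixed number of parallel uses cannot locate $n$ charges among $n^w$ possible positions. We have not tracked how the constants grow with $k$, and it would be useful to know the largest $k$ for which Theorem~\ref{thm:main} survives. The optimal exponent at a given locality is also open. For $q=3w$, the smallest time-averaged $\delta_k$ at bounded degeneracy lies between the orders $n^{-q}$ and $n^{2-q/3}$.

Theorem~\ref{thm:otoc}(b) suggests measuring the distance to the Haar-invariant extension by sequential experiments, as in the measurable error of \cite{CSBH}. Our model fails that test at late times. The commuting Hamiltonians of \cite{Cui} pass it at $t=\pi$, with logarithmic locality. We do not know whether an integrable ensemble of constant locality can pass it.

\appendix

\section{Saddle points of symmetrized products}
\label{app:saddle}

\subsection{A Laplace estimate}

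Inner products are linear in the second argument, and $P_{\rm sym}$ denotes the projector onto the symmetric subspace of $n=mN$ tensor factors.

\begin{lemma}\label{lem:laplace}
Let $E$ be a finite-dimensional complex Hilbert space, let $v\in E^{\otimes m}$, and put $p(f)=\langle v,f^{\otimes m}\rangle$. Let $w\ge3$. Suppose that $f_1,\dots,f_r$ are pairwise non-parallel unit vectors such that
\begin{enumerate}
\item[(i)] $|p(f)|<1$ for every unit vector $f$ not parallel to one of the $f_j$;
\item[(ii)] $p(f_j+y)=1+O(\|y\|^w)$ as $y\to0$ with $y\perp f_j$.
\end{enumerate}
Then $\|P_{\rm sym}v^{\otimes N}-\sum_jf_j^{\otimes n}\|=O(n^{1-w/2})$.
\end{lemma}

\begin{proof}
With $K=\dim E$, we have $P_{\rm sym}=\binom{n+K-1}n\int(ff^\dagger)^{\otimes n}df$, where $df$ is the uniform probability measure on unit vectors \cite{Harrow}. The squared norm to be estimated is thus
\[
\binom{n+K-1}n\int\Big|p(f)^N-\sum_j\langle f_j,f\rangle^n\Big|^2df .
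\]
Outside fixed small neighborhoods of the lines $\mathbb Cf_j$, the integrand is exponentially small by (i) and compactness. Near $\mathbb Cf_j$, the terms $\langle f_i,f\rangle^n$ with $i\ne j$ are exponentially small. There we write $f=(f_j+y)/\sqrt{1+\|y\|^2}$ up to a phase, with $y\perp f_j$. The measure has bounded density in $y\in\mathbb C^{K-1}$. If the neighborhood is small enough, (ii) and $w\ge3$ give
\[
\frac{|p(f_j+y)^N-1|}{(1+\|y\|^2)^{n/2}}\le Cn\|y\|^w\,e^{Cn\|y\|^w-n\|y\|^2/4}\le Cn\|y\|^we^{-n\|y\|^2/8}.
\]
The integral of the square is $O(n^{2-w-(K-1)})$, and the binomial coefficient is $O(n^{K-1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}

Let $E$ be the space of $S_3$-invariant functions on $\Omega$. Let $v$ be the projection onto $E^{\otimes m}$ of the indicator function of $\CS_k$ for a single cluster. Then $F_k=P_{\rm sym}v^{\otimes N}$, and
\begin{equation}
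p(f)=\sum_{\xi_1,\dots,\xi_m\in\Ft^k}\ \prod_{i=1}^mf(\xi_i,\zeta_i),\qquad\zeta_i=\sum_{j\sim i}\xi_j .
\label{eq:p}
\end{equation}
The vectors $f_{W,\beta}$ lie in $E$ and are pairwise non-parallel. We check the two conditions of Lemma~\ref{lem:laplace}.

\subsubsection*{The modulus of a maximizer}

For $i\in\CA$, the definition of $\zeta_i$ can be solved for the matched vertex:
\begin{equation}
\xi_{i'}=\zeta_i+\sum_{j\in\CA,\ j\sim i}\xi_j .
\label{eq:match}
\end{equation}
So the letters on $\CA$ are unconstrained and determine the whole word. The same holds for $\CA'$. For a unit vector $f\in E$, the Cauchy--Schwarz inequality between the two halves gives $|p(f)|\le p(|f|)\le1$.

Suppose that $p(|f|)=1$. Then the products of $|f|$ over the two halves agree on every word. In probabilistic terms, if the letters on $\CA$ are independent with law $\mu=|f|^2$, then so are the letters on $\CA'$. Put
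\[
\hat\mu(\alpha,\alpha')=\sum_{\xi,\zeta}\mu(\xi,\zeta)(-1)^{\alpha\cdot\xi+\alpha'\cdot\zeta},\qquad h(\alpha)=\hat\mu(\alpha,0)=\hat\mu(0,\alpha)=\hat\mu(\alpha,\alpha),
\]
where the last two equalities follow from $S_3$-invariance. Equation~\eqref{eq:match} gives $h=h^{w-1}$. Since $w-1$ is even, $h$ takes values in $\{0,1\}$. The set where $h=1$ is a subspace $W^\perp$, and $\mu$ is supported on $W\times W$.

Next, choose a neighbor $j\in\CA$ of $i$ and a neighbor $l'\in\CA'$ of $i'$. The absence of $4$-cycles implies $l\not\sim i$ and $j'\not\sim i'$. Use Eq.~\eqref{eq:match} to express $\alpha\cdot\xi_{i'}+\alpha'\cdot\zeta_{i'}$ through the letters on $\CA$. The letter at $l$ has coefficient $(\epsilon\alpha',\alpha')$, and the letter at $j$ has coefficient $(\alpha+\epsilon'\alpha',0)$, for some $\epsilon,\epsilon'\in\{0,1\}$. By independence,
\[
|\hat\mu(\alpha,\alpha')|\le h(\alpha')\,h(\alpha+\epsilon'\alpha').
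\]
The right side vanishes unless $\alpha,\alpha'\in W^\perp$. So $\hat\mu$ is the indicator function of $W^\perp\times W^\perp$, and $\mu$ is uniform on $W\times W$.

\subsubsection*{The phase of a maximizer}

Suppose now that $|p(f)|=1$. After multiplying by a phase, $f=\chi/|W|$ on $W\times W$, with $|\chi|=1$ and $\chi(0,0)=1$. All nonzero terms of Eq.~\eqref{eq:p} have the same phase, so
\begin{equation}
\prod_i\chi(\xi_i,\zeta_i)=1\qquad\text{for all }\xi_1,\dots,\xi_m\in W.
\label{eq:phase}
\end{equation}
Take a vertex $i$ with distinct neighbors $j,l$. There are no cycles of length $3$ or $4$, so only the factor at $i$ depends on both $\xi_j$ and $\xi_l$. Set $\xi_i=\xi$, let $(\xi_j,\xi_l)$ take the four values $(0,0),(\zeta,0),(0,\zeta'),(\zeta,\zeta')$, and set the other variables to zero. Comparing these four instances of Eq.~\eqref{eq:phase} gives
\begin{equation}
\chi(\xi,\zeta+\zeta')\,\chi(\xi,0)=\chi(\xi,\zeta)\,\chi(\xi,\zeta').
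\label{eq:second}
\end{equation}
In particular, $\chi(0,\xi)=\chi(\xi,0)$ is a character of $W$, with values $\pm1$. A word with just one nonzero $\xi_i$ gives $\chi(\xi,0)^w=1$. Since $w$ is odd,
\begin{equation}
\chi(\xi,0)=1 .
\label{eq:odd}
\end{equation}
Thus $\chi$ is a character in its second argument and, by symmetry, in its first. Finally, $\chi(\xi,\xi)=\chi(\xi,0)=1$ by $S_3$-invariance. So $\chi=(-1)^\beta$ with $\beta$ alternating, which proves (i).

\subsubsection*{Expansion around a maximizer}

Let $f=f_{W,\beta}$. An alternating form over $\Ft$ is symmetric, so $\sum_i\beta(\xi_i,\zeta_i)$ counts each edge twice and vanishes. Hence $p(f)=1$.

Expand $p(f+y)$, and consider the term with $y$ on a set $I$ of sites, where $1\le|I|<w$. Only words whose letters outside $I$ lie in $W\times W$ contribute. Applying to such a word any linear functional that vanishes on $W$ gives a stabilizer supported in $I$, which is trivial by Lemma~\ref{lem:dist}. So all the $\xi_i$ lie in $W$, and the product of the signs $(-1)^\beta$ outside $I$ equals their product on $I$.

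When the $\xi_i$ are independent and uniform in $W$, the letters on $I$ are independent and uniform in $W\times W$. For $W=\Ft$, a linear relation among them would give a nontrivial Pauli string on $I$ commuting with every $\tau_i$, contrary to Lemma~\ref{lem:dist}. The general case follows by choosing a basis of $W$. The term under consideration therefore equals $\langle f,y\rangle^{|I|}$, which vanishes for $y\perp f$. This proves (ii). \qed

\section{Moments of eigenstates}

Here we prove Theorem~\ref{thm:states}. The states $\ket x$ differ by single-qubit $Z$ gates, which can be absorbed into $g$. We may therefore take $x=(1,\dots,1)$. Let $\psi$ be the projector onto the corresponding graph state of one cluster.

Equip the operators on $k$ copies of a qubit with the inner product $2^{-k}\Tr(B^\dagger B')$. Let $E$ be the subspace of operators commuting with all $u^{\otimes k}$, and let $v$ be the projection of $2^{mk}\psi^{\otimes k}$ onto $E^{\otimes m}$. Then $P_{\rm sym}v^{\otimes N}=L^k\,\E(g\pi_xg^\dagger)^{\otimes k}$. We apply Lemma~\ref{lem:laplace} with the permutations $\sigma\in S_k$ as maximizers.

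For a unit vector $B=\sum f(\xi,\zeta)X^\xi Z^\zeta$ in $E$, the relevant polynomial is
\[
p_\psi(B)=\Tr\big(\psi^{\otimes k}B^{\otimes m}\big)=\sum_{\xi_1,\dots,\xi_m}(-1)^{\sum_{\{i,j\}}\xi_i\cdot\xi_j}\prod_if(\xi_i,\zeta_i),
\]
where $\{i,j\}$ runs over the edges of $\Gamma$. Clifford invariance of $B$ makes $|f|$ invariant under $S_3$. Invariance under the Hadamard gate gives
\begin{equation}
f(\zeta,\xi)=(-1)^{\xi\cdot\zeta}f(\xi,\zeta).
\label{eq:had}
\end{equation}
In the notation of Eq.~\eqref{eq:p}, we have $|p_\psi(B)|\le p(|f|)\le1$. If equality holds, Appendix~\ref{app:saddle} shows that, up to a phase, $f=\chi/|W|$ on some $W\times W$ and vanishes elsewhere, with $|\chi|=1$ and $\chi(0,0)=1$. Equation~\eqref{eq:phase} now holds with the sign $(-1)^{\sum\xi_i\cdot\xi_j}$ on its right side. This sign cancels in the derivation of Eq.~\eqref{eq:second}, because $j$ and $l$ are not adjacent. It equals one on the words used for Eq.~\eqref{eq:odd}. Both equations thus remain true, and with Eq.~\eqref{eq:had} they show that $\chi$ is a character in each argument.

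Summing over $\zeta$, we find that on computational basis states
\[
B\ket z=\sum_\xi\ket{z+\xi},
\]
where the sum is over those $\xi\in W$ with $\chi(\xi,\zeta)=(-1)^{z\cdot\zeta}$ for all $\zeta\in W$. The operator $B$ commutes with collective $Z$ rotations, so it preserves Hamming weight. Taking $z=0$ shows that $\xi\mapsto\chi(\xi,\cdot)$ is injective, and hence an isomorphism onto the characters of $W$. Thus $B\ket z=\ket{Tz}$ for a linear map $T$ that preserves Hamming weight. Such a map permutes the coordinates, so $B$ is a permutation $\sigma$. This proves (i).

Since $\sigma^{\otimes m}\psi^{\otimes k}=\psi^{\otimes k}$, we have $p_\psi(\sigma+y)=\Tr\big(\psi^{\otimes k}(1+y\sigma^{-1})^{\otimes m}\big)$. For $y\perp\sigma$, the operator $y\sigma^{-1}$ is traceless. As $\psi$ is maximally mixed on any $w-1$ qubits, the terms of degree $1$ to $w-1$ vanish. This proves (ii).

Lemma~\ref{lem:laplace} now bounds the normalized Hilbert--Schmidt norm of $L^k\E(g\pi_xg^\dagger)^{\otimes k}-\sum_\sigma\sigma$ by $O(n^{1-w/2})$, where $\sigma$ acts on the whole system. By the Cauchy--Schwarz inequality,
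\[
\Big\|\E(g\pi_xg^\dagger)^{\otimes k}-L^{-k}\sum_\sigma\sigma\Big\|_1=O(n^{1-w/2}).
\]
The Haar moment is $\sum_\sigma\sigma/[L(L+1)\cdots(L+k-1)]$, which differs from $L^{-k}\sum_\sigma\sigma$ by $O(1/L)$ in trace norm. \qed

\end{document}
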